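# A Short Proof of Strict Truthfulness for Peer Prediction in Academic Peer Review

Claude

*Autonomous unpublished manuscript*

## Abstract

The H-DIPP mechanism of Srinivasan and Morgenstern pays reviewers for scores that cannot be verified. Its main guarantee is that honest reporting is a strict Bayesian Nash equilibrium. We prove this with one cancellation and Jensen's inequality. A lie earns the change in a peer's log-odds of the false score against the true one, and the odds themselves do not change on average. The guarantee on effort then follows by treating a reviewer who shirks as one who misreports. Neither proof uses information theory. We state two assumptions on the prior in the conditional form that the original proofs use, and show by example that the theorem is false under their printed form.

## 1 Introduction

A conference cannot check whether a review score reflects its author's considered opinion. Srinivasan and Morgenstern (2021), henceforth SM, address this with H-DIPP. In this mechanism each reviewer predicts a peer's score on each of several criteria, once before and once after seeing a third reviewer's score. Their Theorem 1 says that honesty is a strict equilibrium on the criteria that all three reviewers have completed.

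The existing proof rewrites a reviewer's payment until the cost of lying appears as an average of Kullback–Leibler (KL) divergences. We work with the predictions that the mechanism already collects:

1. **Odds.** Reporting $y$ in place of the true score $x$ gains $\log O^+-\log O$, where $O$ and $O^+$ are the odds of $y$ against $x$ in a peer's two predictions.
2. **Cancellation.** Given that $x$ is true, the mean of $O^+$ is $O$.
3. **Concavity.** The expected gain is therefore $\mathbb E\log O^+-\log\mathbb E\,O^+\le0$.

Section 2 reviews the existing analysis, Section 3 gives the model and results, Section 4 covers related work, and Section 5 concludes. Complete proofs are in Appendix B.

**Main Contributions** We give (1) a short, self-contained proof of strict truthfulness for arbitrary effort levels, asymmetric priors and randomized deviations, (2) a deduction of the effort guarantee from truthfulness, which replaces SM's computation of marginal payments, and (3) examples showing how the assumptions must be read.

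## 2 Background

### 2.1 The Existing Argument

SM adapt a proof of Schoenebeck and Yu (2020). They handle predictions by quoting the strict properness of the log scoring rule. The rest has three steps.

- **S1 Reversal.** Bayes' rule converts the payment for a score into the log score of an auxiliary forecast of another reviewer's signal, plus a term that the reporter cannot affect.
- **S2 Divergence.** The difference between the ex ante payments for honesty and for a deterministic best response is regrouped as an expected KL divergence. Gibbs' inequality and its equality case give strict truthfulness.
- **S3 Marginal payments.** For effort, their Lemma 3 computes the return on each additional criterion in three cases. It determines the signs using data processing and the chain rule for mutual information.

We replace S1 and S2 by the one-line identity (4), and S3 by the observation that a reviewer cannot report a signal she has not seen.

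### 2.2 Two Issues with the Printed Assumptions

- **I1 Independence.** SM's conditional independence assumption concerns two reviewers at a time. Identifying the divergence in S2 requires independence given the third reviewer's signals too. The last display in the proof of their Lemma 3 explicitly uses that form.
- **I2 Relevance.** Their stochastic relevance assumption concerns one criterion in isolation. The strictness step of S2 applies it conditionally on everything the predicting reviewer has seen.

We adopt the forms that their proofs use. This is the only change to their assumptions on the prior. No proof from the printed forms is possible, since reverting either assumption makes the theorem false (Proposition 1, Appendix A).

## 3 Truthfulness of the Reviewing Mechanism

### 3.1 Setup

**Notation** Reviewers $A,B,C$ score a paper on criteria $[T]=\{1,\dots,T\}$. Criterion $t$ has a finite score set $\Sigma_t$ with at least two elements. Reviewer $k$'s informed score, or signal, is $X_k^t\in\Sigma_t$, and $\mathbf X_k^{[s]}=(X_k^1,\dots,X_k^s)$. A reviewer who *completes* $t_k\in\{0,\dots,T\}$ criteria pays a cost $e_k(t_k)$ and observes $\mathbf X_k^{[t_k]}$. We put $t'=\min(t_A,t_B,t_C)$.

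**Strategies** Each report may depend on everything its author has seen and on private randomness independent of the signals.

### 3.2 Model Preliminaries

Reviewer $C$ (the *expert*) will predict the scores of $A$ (the *target*) with help from those of $B$ (the *source*). Before the source's score on criterion $t$ is revealed, the expert knows
$$W^t=\big(\mathbf X_C^{[t_C]},\mathbf X_B^{[t-1]}\big).$$
Everything stated for $(A,B,C)$ also applies to its two cyclic shifts. Assumptions 2 and 3 are made for each $t\le t'$.

**Assumption 1 (Common Prior with Full Support).** The joint law $\mathbb P$ of all signals is common knowledge and gives every outcome positive probability.

**Assumption 2 (Conditional Independence).** Given $(X_A^t,W^t)$, the signal $X_B^t$ is independent of $\mathbf X_A^{[t_A]}$.

**Assumption 3 (Stochastic Relevance).** For distinct $x,y\in\Sigma_t$ there is a $w$ such that
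$$\mathbb P(X_B^t=\cdot\mid X_A^t=x,W^t=w)\ne\mathbb P(X_B^t=\cdot\mid X_A^t=y,W^t=w).$$

### 3.3 Mechanism and Payments

**Reports** All reviewers first submit scores $\hat x_k^1,\dots,\hat x_k^T$. Then, for $t=1,\dots,T$ in turn, $C$ submits a distribution $p_A^t$ predicting $\hat x_A^t$, is shown $\hat x_B^t$, and submits a second prediction $q_A^t$. In the same way $A$ predicts $B$ while being shown $C$'s scores, and $B$ predicts $C$ while being shown $A$'s.

**Payments** Reviewer $A$ receives $\sum_t r_A^t$, where
$$r_A^t=\alpha_A^t\underbrace{\big(\log p_B^t(\hat x_B^t)+\log q_B^t(\hat x_B^t)\big)}_{\text{expert payment}}+\beta_A^t\underbrace{\log\frac{q_A^t(\hat x_A^t)}{p_A^t(\hat x_A^t)}}_{\text{target payment}}.\tag{1}$$
The weights $\alpha_k^t,\beta_k^t$ are positive, as strictness requires, and $\log0=-\infty$.

### 3.4 Equilibria

A reviewer is *honest on* $[t']$ if, on each of these criteria, her score is her signal and her two predictions are her posteriors for her target's signal. She forms these from her own signals and the scores revealed so far, which she takes to be true.

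**Theorem 1 (Strict Truthfulness).** *Fix any $t_A,t_B,t_C$. Under Assumptions 1–3, honesty is a strict Bayesian Nash equilibrium on $[t']$. That is, if a reviewer's peers are honest on $[t']$, then for every value of her signals, departing from honesty on $[t']$ with positive probability strictly lowers her expected payment on $[t']$.*

Her reports on $[t']$ enter no other part of her payment, and behaviour on higher criteria is unrestricted.

Now let each reviewer choose her effort privately, before seeing any signal. Let $R_k(s)$ be the largest expected payment that $k$ can obtain by completing $s$ criteria, when her peers complete all $T$ and are honest. In particular, on incomplete criteria she makes the guesses that pay best.

**Theorem 2 (Effort and Individual Rationality).** *Suppose Assumptions 1–3 hold for $t_A=t_B=t_C=T$.*

*(a) Full effort with honest reporting is a strict Bayesian Nash equilibrium whenever*
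$$R_k(s)-R_k(s-1)>e_k(s)-e_k(s-1)\qquad\text{for all }k\text{ and all }s\in[T].\tag{2}$$

*(b) For any fixed weights $\alpha_k^t$, all sufficiently large weights $\beta_k^t$ satisfy both (2) and $R_k(T)>e_k(T)$.*

The inequalities (2) are the marginal-payment constraints of SM's Theorem 3. Part (b) includes their feasibility, for which SM need step S3.

## 4 Related Work

### 4.1 Information Elicitation without Verification

Miller et al. (2005) introduced peer prediction, together with the idea of scaling payments to cover effort. Paying the logarithm of a ratio of probabilities goes back to the Bayesian Truth Serum of Prelec (2004). Its truthfulness proof, reproduced by Kong and Schoenebeck (2019), already uses the reversal S1.

The closest proofs to ours are that of Schoenebeck and Yu (2020), for three agents and one question, and SM's adaptation of it. Qiu et al. (2026) follow Schoenebeck and Yu in analyzing a variant that pays the source. The hierarchy of criteria is due to Kong and Schoenebeck (2018).

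Frongillo (2026) studies a different mechanism under deviations that use signals from several tasks at once. Our first example uses a deviation of this kind across criteria.

### 4.2 Odds under Bayesian Updating

Identity (4) is classical. It is Turing's observation, reported by Good (1950, 1985), that the expected Bayes factor in favour of a false hypothesis equals one. Its consequence for expected log-odds is also classical, and Francetich and Kreps (2014) discuss related inequalities. We claim no novelty for these facts. Our point is that they apply to payment (1) as it stands.

## 5 Discussion

**What Is Simplified** Both proofs of Theorem 1 ultimately rest on the concavity of the logarithm. Some such inequality is unavoidable, because the theorem contains the strict properness of the log rule. We remove what surrounds it: the auxiliary forecast, the best-response function and the regrouping into divergences. The comparison is made directly for each value of the reviewer's signals, as the definition of equilibrium requires. The saving is larger for Theorem 2, where no payment has to be computed.

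**Role of the Assumptions** Assumption 3 is necessary. If it fails for $x,y$, then $O^+=O$ always, and that lie costs nothing. Assumption 2 is used only in (4). If each score may depend only on the signal for its own criterion, one can condition on that signal alone. Honesty is then the unique best such rule without Assumption 2.

**Scope** We have not revisited SM's submission auction, their comparison with uninformative equilibria, or collusion.

## References

Francetich, A. and Kreps, D. M. (2014). Bayesian inference does not lead you astray… on average. *Economics Letters*, 125.

Frongillo, R. (2026). Joint-task truthfulness of the DMI mechanism. arXiv:2606.19618.

Good, I. J. (1950). *Probability and the Weighing of Evidence*. Charles Griffin.

Good, I. J. (1985). Weight of evidence: a brief survey. In *Bayesian Statistics 2*.

Kong, Y. and Schoenebeck, G. (2018). Eliciting expertise without verification. In *ACM Conference on Economics and Computation*. arXiv:1802.08312.

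Kong, Y. and Schoenebeck, G. (2019). An information theoretic framework for designing information elicitation mechanisms that reward truth-telling. *ACM Transactions on Economics and Computation*, 7(1). arXiv:1605.01021.

Miller, N., Resnick, P., and Zeckhauser, R. (2005). Eliciting informative feedback: the peer-prediction method. *Management Science*, 51(9):1359–1373.

Prelec, D. (2004). A Bayesian truth serum for subjective data. *Science*, 306:462–466.

Qiu, T. A., Carroll, M., and Allen, C. (2026). Truthfulness despite weak supervision: evaluating and training LLMs using peer prediction. arXiv:2601.20299.

Schoenebeck, G. and Yu, F.-Y. (2020). Two strongly truthful mechanisms for three heterogeneous agents answering one question. In *Web and Internet Economics*. Journal version: doi:10.1145/3565560.

Srinivasan, S. and Morgenstern, J. (2021). Auctions and peer prediction for academic peer review. arXiv:2109.00923.

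## A Other Assumptions

SM's Appendix E prints the following in place of Assumptions 2 and 3, for every criterion and every ordering of the reviewers.

- **P2.** Given $(X_A^t,\mathbf X_B^{[t-1]})$, the signal $X_B^t$ is independent of $\mathbf X_A^{[T]}$.
- **P3.** Assumption 3 holds with $X_C^t$ in place of $W^t$.

**Proposition 1.** *Let $T=t_A=t_B=t_C=2$. There are priors satisfying Assumption 1, P2 and P3 for which, respectively:*

*(a) Assumption 3 holds, but honesty is not an equilibrium;*

*(b) Assumption 2 holds, but honesty is not a strict equilibrium.*

The proofs of the two theorems do not use this proposition.

## B Proofs

We use one inequality. If $Z\ge0$ takes finitely many values and has positive mean, then
$$\mathbb E\log Z\le\log\mathbb EZ,\qquad\text{with equality only if }Z\text{ is constant}.\tag{3}$$
This follows by averaging $\log u\le u-1$, which is strict for $u\neq1$, at $u=Z/\mathbb EZ$.

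**Theorem 1 (Strict Truthfulness).** *Under Assumptions 1–3, honesty is a strict Bayesian Nash equilibrium on $[t']$.*

*Proof.* By symmetry, consider $A$ against honest peers. Her reports affect neither their scores nor $C$'s predictions, so each report affects only its own term of (1). It suffices to show that each dishonest report on a criterion $t\le t'$ strictly lowers the expectation of that term, whose positive weight we omit. Condition throughout on her signals and private randomness.

*Predictions.* Condition also on the scores revealed to her so far. Let $\mu$ be the resulting law of $X_B^t$, which is the honest prediction. Reporting $\nu\ne\mu$ gains $\log Z$, where $Z=\nu(X_B^t)/\mu(X_B^t)$. This variable has mean $\sum_b\nu(b)=1$ and is not identically $1$. By (3), the expected gain is negative.

*Scores.* Suppose her signal is $x$ and she reports $y\ne x$. Condition also on $W^t=w$, and write
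$$m(z,b)=\mathbb P(X_A^t=z,\ X_B^t=b,\ W^t=w),\qquad m(z)=\sum_b m(z,b)$$
for the prior probabilities. The odds of $y$ against $x$ in $C$'s two predictions are
$$O=\frac{m(y)}{m(x)},\qquad O^+=\frac{m(y,X_B^t)}{m(x,X_B^t)},$$
and by (1) the lie gains $\log O^+-\log O$. By Assumption 2, $X_B^t=b$ has conditional probability $m(x,b)/m(x)$, so
$$\mathbb E\,O^+=\sum_b\frac{m(x,b)}{m(x)}\cdot\frac{m(y,b)}{m(x,b)}=O.\tag{4}$$
By (3), the expected gain is at most zero, and it is negative unless $m(x,\cdot)$ and $m(y,\cdot)$ are proportional. Assumption 3 gives a $w$ for which they are not. By full support, this $w$ has positive probability given her signals. Averaging over $w$ completes the proof. ∎

**Theorem 2 (Effort and Individual Rationality).** *Under Assumptions 1–3 at full effort, (a) condition (2) makes full effort with honesty a strict equilibrium, and (b) sufficiently large $\beta_k^t$ give (2) and $R_k(T)>e_k(T)$.*

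*Proof.* (a) By (2), $R_k(s)-e_k(s)$ is strictly increasing in $s$, so any strategy with less than full effort is strictly suboptimal. At full effort, honesty is the unique best response by Theorem 1.

(b) The value $R_A(s)$ is a weighted sum of $3T$ separate maxima, one for each report. Each is attained, by the posterior for a prediction and by one of finitely many deterministic rules for a score. None decreases as $s$ grows, since a signal can be ignored.

Consider the score on criterion $s$. By Theorem 1, the rule "report $X_A^s$" is the unique best rule even among those that use all $T$ signals. It is available at effort $s$. It is unavailable at effort $s-1$, because by full support $X_A^s$ is not a function of $\mathbf X_A^{[s-1]}$. This maximum therefore rises by some $\delta_A^s>0$ that depends only on the prior. Hence
$$R_A(s)-R_A(s-1)\ge\beta_A^s\delta_A^s,$$
which gives (2) for large $\beta_A^s$.

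Finally, $A$'s honest target payment is $\log q_A^t(X_A^t)-\log p_A^t(X_A^t)$. This is the log score that $C$ would lose by repeating her first prediction as her second. Her two predictions sometimes differ, since otherwise every score of $A$ would earn zero, contrary to Theorem 1. So Theorem 1, applied to $C$, shows that this payment has positive mean. The expected expert payments are finite and do not depend on $\beta$. Thus $R_A(T)>e_A(T)$ for large $\beta_A^t$. The same holds for $B$ and $C$. ∎

**Proposition 1.** *Theorem 1 fails if Assumption 2 is replaced by P2, or if Assumption 3 is replaced by P3.*

*Proof.* Write $a_t,b_t,c_t\in\{-1,1\}$ for the signals, and take the positive priors
$$\mathbb P_{(a)}=2^{-6}\Big(1+\tfrac18a_1b_1c_1+\tfrac18a_2b_2c_2+\tfrac12a_1b_2c_2\Big),$$
$$\mathbb P_{(b)}=2^{-6}\big(1+\tfrac12a_1b_1c_1\big)\big(1+\tfrac12a_1a_2\big)\big(1+\tfrac12b_1b_2\big)\big(1+\tfrac12c_1c_2\big).$$
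In both, summing out any one reviewer leaves the other two independent, so P2 holds. In both, $(a_t,b_t,c_t)$ has law $2^{-3}(1+\rho_ta_tb_tc_t)$ with $\rho_t\ne0$, so P3 holds. Here $(\rho_1,\rho_2)$ is $(\frac18,\frac18)$ in (a) and $(\frac12,\frac1{16})$ in (b).

(a) On criterion 2, $C$'s first prediction is uniform and her second is $q_A^2(z)=\frac12(1+\frac18zb_2c_2)$. Reporting $1$ in place of $-1$ therefore gains $b_2c_2\log\frac97$. When $(a_1,a_2)=(1,-1)$, the conditional mean of $b_2c_2$ is $\frac12-\frac18=\frac38$, so lying is strictly profitable.

To check Assumption 3, set every coordinate of $w$ to $1$, and let $z,v$ be the target's and source's signals. On criterion 1, and on criterion 2 with target $A$, their conditional law is proportional to $1+\frac18zv$. On criterion 2 it is proportional to $1+\frac58zv$ with target $B$, and to $1+\frac12z+\frac18zv$ with target $C$. In no case are the rows $z=\pm1$ proportional.

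(b) Given a reviewer's first signal, her second is independent of all the other signals. This gives Assumption 2 on both criteria. It also means that $b_2$ tells $C$ nothing about $a_2$ once she has seen $b_1$. Hence $q_A^2=p_A^2$, and every score of $A$ on criterion 2 earns a target payment of zero. ∎
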